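# An elementary proof of in-fill consistency for score-driven filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, direct proof of the theorem of Beutner, Lin and Lucas that a score-driven filter sampled at interval $h$ tracks the Kullback-Leibler optimal parameter path with error $o_P(h^\kappa)$ for every $\kappa<1/4$. A mean-square recursion and one exponential inequality replace the two-time-scale limit theorem used originally. As in the original proof, the mean-reversion condition must hold locally uniformly; examples show that its pointwise version is insufficient. Second moments of the forcing variable suffice when the assumptions are imposed on the unscaled filtering error. When they are imposed only on errors of order $h^{\kappa_0}$, with $0<\kappa_0<1/4$, we require moments of order $2/(1-2\kappa_0)$ and show that no lower order suffices.

**Keywords:** score-driven models, filter consistency, in-fill asymptotics, drift conditions.

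## 1 Introduction

Score-driven filters (Creal et al., 2013; Harvey, 2013) move a time-varying parameter along the score of a postulated density. Beutner, Lin and Lucas (2023), henceforth BLL, show that such a filter recovers the Kullback-Leibler (KL) optimal parameter path as the sampling interval shrinks, even when that density is wrong. This is their Theorem 1, which extends the volatility results of Nelson (1992), and it is the subject of this paper. We do not treat their distributional and optimality results. All numbering and comments refer to the August 2023 version; we have not examined the 2026 journal version.

BLL deduce consistency from the two-time-scale theorem of Ethier and Nagylaki (1988) by verifying its seven conditions, the last through a specially constructed Lyapunov function. More direct mean-square arguments exist under other hypotheses. Donker van Heel et al. (2026) work at a fixed sampling frequency with global curvature conditions. Kumar et al. (2019) assume exponential tails, bounded moments of the iterates and exponential stability of the linearized dynamics. Closest to our argument, Livieri and Palmari (2026, Theorem S8.9) bound the squared error on the event that the filter has not left a region of local mean reversion, and remove this restriction through a separate condition on exits. BLL impose no such condition, so the main task is to prove that exits are unlikely.

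We do this in three moves. First, we measure the error in a decreasing sequence of norms, which handles a state-dependent and non-symmetric mean-reversion matrix. Second, expanding a square gives the rate of convergence up to the exit time. Third, an exit requires either one large step or a long climb in small steps, and Markov's inequality bounds the probability of each. No limit theorem is applied to the filter.

Two points in BLL's statement have to be made precise, because it is false under the weakest reading of either.

- *Mean reversion.* Their condition is printed pointwise, but their proof uses it locally uniformly. We use a locally uniform version, Assumption C.5.
- *Scaling.* Their assumptions involve the exponent $\kappa$ by which the error is scaled. If they hold over the range $[0,1/4)$ stated in the theorem, or just at $0$, we add no moment condition. If they hold only at a positive exponent, more than two moments are needed, and we prove the theorem with the smallest possible order.

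The individual tools are classical. The Taylor expansions in Lemma A.1 are those of BLL. Mean-square recursions are standard in adaptive tracking (Benveniste et al., 1990), and frozen Lyapunov functions in the theory of slowly varying systems (Desoer, 1970). The split into large and small steps follows Fuk and Nagaev (1971). The exponential bound is of the type used by Freedman (1975) and Hajek (1982); see also Pemantle and Rosenthal (1999) on negative drift with finitely many moments. Our contribution is to combine them into a short proof.

Section 2 presents an example, Section 3 the model, and Section 4 the results. Section 5 gives counterexamples to the weaker readings, and Section 6 concludes. The proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $C$ for constants that do not depend on $h$ or on time. Throughout, $\varepsilon=h^{1/2}$.

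## 2 A motivating example

Take the Pareto model of BLL. A Gaussian autoregression $\psi_i$, which discretizes an Ornstein-Uhlenbeck process from a fixed starting value, determines the log tail shape $\theta_i^\star=-\log(4+4e^{-\psi_i/4})$. The score-driven filter can be written as

$$
\theta_{i+1}=\theta_i+h\omega+h\beta\theta_i+\varepsilon\alpha\big(e^{\theta_i^\star-\theta_i}\xi_{i+1}-1\big),\qquad \alpha>0,
$$

where the $\xi_i$ are independent standard exponential variables.

Heuristically, each step removes a fraction $\alpha\varepsilon$ of a small error and adds noise with variance of order $h$. The mean squared error therefore settles at order $h/\varepsilon=h^{1/2}$, which explains the exponent $1/4$. This calculation is valid only while the error stays small. There are about $1/h$ opportunities for it to become large, too many for a union bound based on the mean squared error. Parts II and III of Appendix B close this gap.

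## 3 General set-up

The index $i$ refers to time $ih$, and we often suppress the dependence on $h$. The observation $y_{i+1}$ has conditional density $q_h(\cdot\,;\psi_i)$, while the statistician postulates $p_h(\cdot\,;\theta_i)$. The parameters take values in open convex sets $\Psi\subset\mathbb R^{k_\psi}$ and $\Theta\subset\mathbb R^{k_\theta}$ and satisfy

$$
\Delta\psi_{i+1}=h\,a_h(\psi_i)+\varepsilon B_h(\psi_i)\eta_{i+1},\tag{3.1}
$$

$$
\Delta\theta_{i+1}=h\omega+h\beta\theta_i+\varepsilon g_h(y_{i+1},\theta_i).\tag{3.2}
$$

In a score-driven filter the forcing variable $g_h$ is a scaled score of $p_h$, but other choices are allowed.

The target is the pseudo-true parameter $\theta_i^\star=\iota_h(\psi_i)$, where $\iota_h(\psi)$ minimizes the KL divergence between $q_h(\cdot\,;\psi)$ and $p_h(\cdot\,;\theta)$ over $\theta$. We use BLL's Assumptions KL.1–KL.4 only to ensure that $\iota_h$ is well defined.

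Let $\upsilon_i$ collect any auxiliary state variables. Fix a *scaling exponent* $\kappa_0\in[0,1/4)$, which is the exponent in BLL's Eq. (4.1), and put

$$
x_i=(\upsilon_i,\psi_i)\in\mathcal X=\mathbb R^{k_\upsilon}\times\Psi,\qquad z_i=h^{-\kappa_0}(\theta_i-\theta_i^\star).
$$

As in BLL, $(x_i,z_i)$ is a time-homogeneous Markov chain, and the conditional law of $x_{i+1}$ does not depend on $z_i$. We write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on $(x_i,z_i)$. In continuous time, $\theta_h(t)=\theta_{\lfloor t/h\rfloor}$ for $t\in[0,T_0]$, and likewise for the other processes.

## 4 Asymptotic theory

Fix $\kappa\in(\kappa_0,1/4]$. The symbols $O$ and $o$ refer to $h\downarrow0$. When applied to functions of the state, they are uniform for $x_i$ in compact subsets of $\mathcal X$ and $z_i$ in bounded sets.

**Assumptions:**

**C.1** *Slow process and initial error.* The process $x_h(\cdot)$ converges weakly in the Skorokhod space to a continuous $\mathcal X$-valued process, and $z_0=O_P(1)$.

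**C.2** *True dynamics.* $a_h(\psi_i)=O(1)$, $B_h(\psi_i)=O(1)$, $\mathbb E_i\eta_{i+1}=0$ and $\mathbb E_i\|\eta_{i+1}\|^4=O(1)$.

**C.3** *Target.* Each component $\iota_{h,j}$ is twice differentiable, with

$$
\iota_{h,j}(\psi_i)=O(1),\qquad \iota_{h,j}'(\psi_i)=O(h^{\kappa-1/4}),\qquad \iota_{h,j}''(\psi_i)=O(h^{\kappa-1/2}).
$$

There are nondecreasing functions $V_{h,j}$ such that $\|\iota_{h,j}''(\psi)-\iota_{h,j}''(\tilde\psi)\|\le V_{h,j}(\|\psi-\tilde\psi\|)$ and

$$
\mathbb E_i\big[V_{h,j}^2(\|\Delta\psi_{i+1}\|)\,\|\Delta\psi_{i+1}\|^4\big]=O(h^{1+2\kappa}).
$$

**C.4** *Forcing variable.* The function $g_h(y,\cdot)$ is twice differentiable, and $\mathbb E_i\,g_h(y_{i+1},\theta_i^\star)=0$. With $p_0=2/(1-2\kappa_0)$, for all $j$ and all $r>0$,

$$
\mathbb E_i\sup_{\|\theta\|\le r}\|\partial_\theta^2g_{h,j}(y_{i+1},\theta)\|=o(h^{-\kappa_0}),\qquad \mathbb E_i\|g_h(y_{i+1},\theta_i)\|^{p_0}=O(1).
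$$

**C.5** *Mean reversion.* $\mathbb E_i\,\partial_\theta g_h(y_{i+1},\theta_i^\star)=-A(x_i)+o(1)$. Each point of $\mathcal X$ has an open neighborhood $U$ and a symmetric positive definite matrix $P$ such that $v^\top PA(x)v\ge\|v\|^2$ for all $x\in U$ and all $v$.

We now compare these with BLL's Assumptions FC.1–FC.5.

Assumption C.1 is contained in FC.3, which bounds the second moment of $z_0$ and specifies a diffusion as the distributional limit of $x_h$.[^1] Assumption C.2 follows from FC.1. Assumption FC.4 is stated for all $\kappa<1/4$ and gives C.3 for all these values. The scaling of $z_i$ is irrelevant there, because the conditional law of $\Delta\psi_{i+1}$ does not involve $z_i$.

For $\kappa_0=0$ we have $p_0=2$, and C.4 is exactly conditions (4.8)–(4.10) of FC.5. For $\kappa_0>0$, the exponent $2$ in (4.10) becomes $p_0\in(2,4)$.

Assumption C.5 is our reading of the last part of FC.5. That part defines $A$ as a limit, in Eq. (4.11), and requires its eigenvalues to have positive real parts. BLL's proof takes the limit to be locally uniform, in (B.5). The inequality in C.5 then holds in each of two cases.

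1. *$A$ is continuous and satisfies the eigenvalue condition.* At a given point, $P=4\int_0^\infty e^{-sA^\top}e^{-sA}\,ds$ solves $PA+A^\top P=4I$. Hence $v^\top PAv=2\|v\|^2$ at that point, and the inequality holds nearby.
2. *$v^\top A(x)v/\|v\|^2$ is locally bounded below by a positive constant*, as BLL use at (B.26). Then a multiple of the identity serves as $P$, and continuity is not needed.

Thus C.5 asks for no more than the original proof uses.

**Theorem 1 (Tracking rate).** *Let $0\le\kappa_0<\kappa\le1/4$. Under Assumptions C.1–C.5,*

$$
\theta_h(t)-\theta_h^\star(t)=O_P(h^\kappa)\qquad\text{for every }t\in(0,T_0).
$$

**Corollary 1 (Filter consistency; Theorem 1 of BLL).** *Suppose that BLL's Assumptions KL.1–KL.4 and FC.1–FC.5 hold, with the condition on $A$ read as in C.5, in one of the following senses:*

*(a) for the scaling exponent $\kappa_0=0$, which includes the case where they hold for every exponent in $[0,1/4)$;*

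*(b) for some scaling exponent $\kappa_0\in(0,1/4)$, with the moment of order $2/(1-2\kappa_0)$ bounded in their Eq. (4.10).*

*Then*

$$
h^{-\kappa}\big(\theta_h(t)-\theta_h^\star(t)\big)\xrightarrow{p}0\qquad\text{for all }\kappa\in[0,1/4)\text{ and }t\in(0,T_0).
$$

The corollary follows from the comparison above by applying Theorem 1 with an exponent strictly between $\max(\kappa_0,\kappa)$ and $1/4$.

**Motivating example (continued).** Here $A=\alpha$. The forcing variable and its second derivative have locally bounded moments of all orders, so C.4 holds for every $\kappa_0\in(0,1/4)$. The first two derivatives of $\iota_h$ are bounded, so C.3 holds with $\kappa=1/4$ and constant $V_{h,1}$. If the initial error is $O_P(h^{\kappa_0})$ for some $\kappa_0>0$, Theorem 1 therefore gives an error of $O_P(h^{1/4})$ at each $t\in(0,T_0)$. ∎

## 5 Illustrative examples

The following examples show that the two qualifications in Corollary 1 cannot be dropped. In all of them, $\Psi=\mathbb R$, $\Theta=\mathbb R^{k_\theta}$, $\upsilon_i=0$, $B_h=0$, $\omega=0$ and $\beta=0$. The drift $a_h$ is a constant, and $\iota_h(\psi)$ is either $\psi$ or $0$. With the initial values chosen below, FC.1–FC.4 are immediate.

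To satisfy KL.1–KL.4, append to each observation an independent block with law $\mathcal N(\arctan\iota_h(\psi),I)$, where $\arctan$ acts componentwise. Model this block as $\mathcal N(\arctan\theta,I)$ and the other coordinates as independent standard normals. The KL divergence is then $\frac12\|\arctan\theta-\arctan\iota_h(\psi)\|^2$ plus a term free of $\theta$. Both $\log p_h$ and its gradient are bounded by $C(1+\|y\|^2)$.

### 5.1 The moment exponent is sharp

Fix $\nu\in[0,1/4)$ and put $\rho=h^\nu$. Let $\iota_h(\psi)=\psi$, $\psi_i\equiv0$ and $\theta_0=0$. Observe independent variables $y^{(1)}\sim\mathcal N(\psi,\rho^2)$ and $y^{(2)}\sim U(0,1)$, and set

$$
g_h(y,\theta)=\rho\sin\frac{y^{(1)}-\theta}{\rho}+\frac{2\pi\rho}{\varepsilon}\Big(\mathbf 1\{y^{(2)}<h\}-\mathbf 1\{y^{(2)}>1-h\}\Big).
$$

This has mean zero at $\theta=\psi$, with $A\equiv e^{-1/2}$ and $|\partial_\theta^2g_h|\le h^{-\nu}$. Its moment of order $2/(1-2\nu)\ge2$ is bounded. So C.5 and all of BLL's assumptions hold for every scaling exponent $\kappa_0\in(\nu,1/4)$.

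By periodicity, $\theta_i=\tilde\theta_i+2\pi\rho S_i$. Here $\tilde\theta_i$ is the filter driven by the sine term alone, and $S_i$ is an independent random walk with steps $\pm1$, each taken with probability $h$. Given $\tilde\theta_n$, at most one value of $S_n$ yields $|\theta_n|<\pi\rho$. Hence

$$
\mathbb P(|\theta_n|<\pi h^\nu)\le\max_s\mathbb P(S_n=s).
$$

For $n=\lfloor t/h\rfloor$, the law of $S_n$ tends to that of a difference of two independent Poisson($t$) variables, so the right side stays away from $1$. The conclusion of Corollary 1 therefore fails for every $\kappa\ge\nu$.

With $\nu=0$, the filter is inconsistent although the assumptions hold at every scaling exponent in $(0,1/4)$. Letting $\nu\uparrow\kappa_0$ shows that no moment of order below $2/(1-2\kappa_0)$ suffices in part (b). The step in BLL's proof that misses these jumps is (B.25), where a Hessian at an intermediate point is replaced by its value at the current state.

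### 5.2 Pointwise mean reversion is not enough

Let $\iota_h=0$ and $\theta_0=h^{1/4}(1,\dots,1)^\top$. Given a set $\mathcal S_h\subset\mathbb R$, let $y^{(1)}$ be uniform on $(0,1)$ if $\psi\in\mathcal S_h$, and uniform on $(1,2)$ otherwise. Set $g_h=-A_1\theta$ if $y^{(1)}<1$, and $g_h=-A_2\theta$ otherwise. The filter is then deterministic, and C.4 holds for every $\kappa_0$.

*Non-uniform convergence.* Take $A_1=-1$, $A_2=1$, $\mathcal S_h=\{h\}$ and $\psi_i\equiv h$. The pointwise limit in BLL's Eq. (4.11) is $A\equiv1$. Yet $\theta_i=(1+\varepsilon)^i\theta_0$, so $\theta_h(t)\to\infty$.

*Discontinuous limit.* Take $\psi_i=ih$, let $\mathcal S_h$ be the fixed set of ratios of two odd integers, and let

$$
A_1=\begin{pmatrix}1&-4\\0&1\end{pmatrix},\qquad A_2=A_1^\top.
$$

The convergence in (4.11) is now uniform, and all eigenvalues equal $1$. When $1/h$ is an odd integer, the two matrices alternate. For $\varepsilon\le1/3$, both matrices $I-\varepsilon A_j$ have nonnegative entries, and componentwise

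$$
(I-\varepsilon A_1)(I-\varepsilon A_2)\begin{pmatrix}1\\1\end{pmatrix}=\begin{pmatrix}1+2\varepsilon+13\varepsilon^2\\1+2\varepsilon-3\varepsilon^2\end{pmatrix}\ge(1+\varepsilon)\begin{pmatrix}1\\1\end{pmatrix}.
$$

So $\theta_h(t)$ diverges along these values of $h$.

## 6 Conclusions

Under locally uniform mean reversion, in-fill consistency follows from three one-step estimates: a restoring drift, a small variance and a tail bound. The first two give the rate and exclude a gradual escape, while the third excludes escape by a jump. The tail bound also determines the moments required: two for assumptions on the unscaled error, and $2/(1-2\kappa_0)$ for assumptions on errors of order $h^{\kappa_0}$.

# Appendix

Assumptions C.1–C.5 hold throughout. Fix $t\in(0,T_0)$ and put

$$
n=\lfloor t/h\rfloor,\qquad \delta=h^{\kappa-\kappa_0}\to0.
$$

Theorem 1 states that $z_n=O_P(\delta)$. Let $\mathcal F_i$ be generated by the chain up to time $i$. All inequalities are for sufficiently small $h$.

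## A Auxiliary results

**Lemma A.1 (One step).** *Uniformly for $x_i$ in compact sets and $z_i$ in bounded sets,*

$$
\mathbb E_i\Delta z_{i+1}=-\varepsilon A(x_i)z_i+o(\varepsilon)\|z_i\|+O(\varepsilon\delta),\tag{A.1}
$$

$$
\mathbb E_i\|\Delta z_{i+1}\|^2=O(\varepsilon\delta^2),\tag{A.2}
$$

$$
\sup_{u\ge1}u^2\,\mathbb P_i(\|\Delta z_{i+1}\|>u)=O(h).\tag{A.3}
$$

**Proof.** On the sets considered, $\theta_i^\star$ and $\theta_i$ are bounded. Write $\Delta z_{i+1}=G-L+Q$, where

$$
G=h^{1/2-\kappa_0}g_h(y_{i+1},\theta_i),\qquad L=h^{-\kappa_0}\iota_h'(\psi_i)\Delta\psi_{i+1}.
$$

By (3.2) and Taylor's theorem, the components of the remainder satisfy

$$
h^{\kappa_0}|Q_j|\le Ch+\big(\|\iota_{h,j}''(\psi_i)\|+V_{h,j}(\|\Delta\psi_{i+1}\|)\big)\|\Delta\psi_{i+1}\|^2.
$$

Assumption C.2 gives $\mathbb E_i\Delta\psi_{i+1}=O(h)$ and $\mathbb E_i\|\Delta\psi_{i+1}\|^4=O(h^2)$. Since $(1/2-\kappa_0)p_0=1$, Assumptions C.3 and C.4 yield

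$$
\mathbb E_i\|G\|^{p_0}=O(h),\qquad \mathbb E_i\|L\|^4=O(h\delta^4),\qquad \mathbb E_i\|Q\|^2=O(h\delta^2).
$$

All three exponents are at least $2$. Markov's inequality therefore gives (A.3). Jensen's inequality gives (A.2), because $h^{2/p_0}=h^{1-2\kappa_0}\le\varepsilon\delta^2$ for $\kappa\le1/4$.

For (A.1), note that $\mathbb E_iL=O(h^{3/4}\delta)$ and $\mathbb E_iQ=O(\varepsilon\delta)$. Expanding $g_h$ around $\theta_i^\star$ and using C.4 and C.5,

$$
\mathbb E_iG=\varepsilon\Big[\big(-A(x_i)+o(1)\big)z_i+o(h^{-\kappa_0})\,h^{\kappa_0}\|z_i\|^2\Big].
$$

As $z_i$ is bounded, (A.1) follows. ∎

The norm in which $A(x)$ is restoring depends on $x$. We change norms only finitely often, and shrink the norm at each change so that the measured error cannot increase.

**Lemma A.2 (Decreasing norms).** *For every $\gamma>0$ there are a compact set $K\subset\mathcal X$ and constants $c,\ell>0$ with the following property. For each small $h$ there are a stopping time $\sigma$ and $\mathcal F_i$-measurable inner products $\langle\cdot,\cdot\rangle_i$ such that $\mathbb P(\sigma\le n)\le\gamma$ and, for all $v$,*

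$$
\|v\|\ge\|v\|_0\ge\|v\|_1\ge\dots\ge\|v\|_n\ge\|v\|/\ell,\tag{A.4}
$$

$$
x_i\in K\quad\text{and}\quad\langle v,A(x_i)v\rangle_i\ge c\|v\|_i^2\qquad\text{if }i\le n\text{ and }i<\sigma.\tag{A.5}
$$

**Proof.** By C.1, some compact $K$ contains $x_0,\dots,x_n$ with probability at least $1-\gamma/2$. Cover $K$ by finitely many of the neighborhoods in C.5. Rescaling their matrices and taking a Lebesgue number of the cover, we obtain $b,c,r\in(0,1)$ and a measurable, finite-valued map $x\mapsto P(x)$ with $bI\preceq P(x)\preceq I$ and

$$
v^\top P(x)A(\tilde x)v\ge c\|v\|^2\qquad\text{for }x,\tilde x\in K,\ \|x-\tilde x\|\le r.
$$

Set $P(x)=I$ outside $K$.

Split $\{0,\dots,n\}$ into $m$ consecutive blocks of nearly equal length, numbered $0,\dots,m-1$. Let $i'$ denote the first index of the block containing $i$. Let $\sigma$ be the first $i\le n$ with $x_i\notin K$ or $\|x_i-x_{i'}\|>r$, and $\sigma=\infty$ if there is none. The limit in C.1 has continuous paths, so a large fixed $m$ gives $\mathbb P(\sigma\le n)\le\gamma$.

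For $i$ in block $j$, define

$$
\langle v,w\rangle_i=b^j\,v^\top P(x_{i'})w.
$$

Then $b^{j+1}\|v\|^2\le\|v\|_i^2\le b^j\|v\|^2$. This gives (A.4) with $\ell=b^{-m/2}$. Together with the choice of $P$, it also gives (A.5). ∎

## B Filter consistency

**Proof of Theorem 1.** By the Markov property, Lemma A.1 also holds conditionally on $\mathcal F_i$, which is the meaning of $\mathbb E_i$ from now on. Fix $\gamma>0$, apply Lemma A.2, and put $N_i=\|z_i\|_i$.

Let $C_0$ be the constant in (A.3) for the set $\{x\in K,\ \|z\|\le\ell\}$. Choose $M\ge1$ such that $\mathbb P(\|z_0\|>M)\le\gamma$ and $C_0t/M^2\le\gamma$. Define

$$
k=\frac{2}{\kappa-\kappa_0},\qquad R=M+1+k,\qquad \tau=\sigma\wedge\min\{i\le n:N_i>R\},
$$

with $\min\emptyset=\infty$. Before time $\tau$ we have $x_i\in K$ and $\|z_i\|\le\ell R$, so Lemma A.1 applies. The constants $C$ below may depend on $R$, whereas $C_0$ does not.

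**I. Contraction before exit.** For $i<\tau\wedge n$, expand the square and use (A.1), (A.2), (A.4) and (A.5):

$$
\begin{aligned}
\mathbb E_i\|z_{i+1}\|_i^2&=N_i^2+2\langle z_i,\mathbb E_i\Delta z_{i+1}\rangle_i+\mathbb E_i\|\Delta z_{i+1}\|_i^2\\
&\le\big(1-2c\varepsilon+o(\varepsilon)\big)N_i^2+C\varepsilon\delta N_i+C\varepsilon\delta^2\\
&\le(1-c\varepsilon)N_i^2+C\varepsilon\delta^2.
\end{aligned}\tag{B.1}
$$

The last line uses $C\delta N_i\le cN_i^2/2+C^2\delta^2/(2c)$. Put $s_i=\mathbb E[N_i^2\mathbf 1\{i<\tau\}]$. Since $N_{i+1}\le\|z_{i+1}\|_i$, we get $s_{i+1}\le(1-c\varepsilon)s_i+C\varepsilon\delta^2$, and hence

$$
s_i\le R^2e^{-c\varepsilon i}+C\delta^2,\qquad i\le n.\tag{B.2}
$$

**II. Large steps.** Call an index $i<\tau\wedge n$ *low* if $N_i\le1$, and *high* otherwise. Let $\mathcal J$ be the event that at least one of the following occurs:

- $\|z_0\|>M$;
- $\|\Delta z_{i+1}\|>M$ for a low index $i$;
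- $\|\Delta z_{i+1}\|>1$ for a high index $i$.

At a low index $\|z_i\|\le\ell$, and the probability that $i$ is high is at most $s_i$. By (A.3) and (B.2),

$$
\mathbb P(\mathcal J)\le\gamma+\frac{nC_0h}{M^2}+Ch\sum_{i<n}s_i\le2\gamma+O(\varepsilon+\delta^2).\tag{B.3}
$$

**III. Small steps.** Put $D_i=\min\{\|z_{i+1}\|_i-N_i,\,1\}$ if $i$ is high, and $D_i=0$ for all other $i$. At a high index, the right side of (B.1) is at most $(1-c\varepsilon/2)N_i^2$. Jensen's inequality, the bound $|D_i|\le\|\Delta z_{i+1}\|$ and (A.2) then give

$$
\mathbb E_iD_i\le-c\varepsilon/4,\qquad \mathbb E_iD_i^2\le C\varepsilon\delta^2.
$$

Let $\lambda=\log(1/\delta)$. For $d\le1$, Taylor's theorem gives $e^{\lambda d}\le1+\lambda d+\lambda^2e^\lambda d^2/2$. Because $\lambda\delta\to0$,

$$
\mathbb E_ie^{\lambda D_i}\le1-\lambda\varepsilon\big(c/4-C\lambda\delta\big)\le1.
$$

The bound $\mathbb E_ie^{\lambda D_i}\le1$ is trivial at the other indices. Successive conditioning yields $\mathbb E\exp\big(\lambda\sum_{i=j}^{n-1}D_i\big)\le1$ for each fixed $j$. By Markov's inequality and a union bound,

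$$
\mathbb P\Big(\sum_{i=j}^{n-1}D_i>k\ \text{ for some }j<n\Big)\le n\delta^k=nh^2\to0.\tag{B.4}
$$

**IV. Conclusion.** Suppose that $\tau\le n<\sigma$ and that $\mathcal J$ does not occur. Then $N_\tau>R$. Let $j$ be the smallest index such that $N_j,\dots,N_\tau$ all exceed $1$. Either $j=0$ or $j-1$ is low, and in both cases $N_j\le M+1$. In particular $j<\tau$.

The indices $j,\dots,\tau-1$ are high and their steps have length at most $1$. The truncation in $D_i$ is therefore inactive, and (A.4) gives $D_i\ge N_{i+1}-N_i$ for these indices. As $D_i=0$ for $i\ge\tau$,

$$
\sum_{i=j}^{n-1}D_i\ge N_\tau-N_j>k.
$$

This is the event in (B.4). Combining (B.3), (B.4) and $\mathbb P(\sigma\le n)\le\gamma$, we obtain $\mathbb P(\tau\le n)\le3\gamma+o(1)$.

Finally, $\varepsilon n\sim th^{-1/2}$, so (B.2) gives $s_n\le C\delta^2$. For every $u>0$,

$$
\mathbb P(\|z_n\|>u\delta)\le\mathbb P(\tau\le n)+\frac{\ell^2s_n}{u^2\delta^2}\le3\gamma+o(1)+\frac{C}{u^2}.
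$$

Letting $h\downarrow0$, then $u\to\infty$, and then $\gamma\downarrow0$ proves that $z_n=O_P(\delta)$. ∎

[^1]: If this part of FC.3 is read as a claim rather than a hypothesis, it follows from FC.1–FC.3 by the classical diffusion approximation for the Markov chain $x_i$ alone (Nelson, 1990, Section 2). That result assumes that the initial laws converge, that $h^{-1}\mathbb E_i\Delta x_{i+1}$ and $h^{-1}\mathbb E_i\Delta x_{i+1}\Delta x_{i+1}^\top$ converge locally uniformly to continuous functions, and that $h^{-1}\mathbb E_i\|\Delta x_{i+1}\|^4\to0$ locally uniformly. If the limits determine a unique non-explosive diffusion law, then $x_h$ converges weakly to it. The filter plays no part in this statement.
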